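# DIRECTIONAL INFERENCE WITH MULTISCALE SIGNED RANKS AND THE RANGE OF HOMOSCEDASTICITY

Claude

*Autonomous unpublished manuscript*

The multiscale signed rank test of Rohde (2008) reports intervals on which a regression function differs from zero, and it is valid for arbitrary independent symmetric errors. We ask whether the sign of each deviation can be reported with the same generality, and at what cost. For equidistant design, Lebesgue continuous errors and the usual nonnegative kernels, Rohde's procedure controls directional errors asymptotically after a vanishing increase of its critical value. We then determine the sharp minimax constant for locating and signing an individual deviation. Here we assume that, in a zone around the deviation, the function is Hölder continuous with exponent $\beta\le1$ and the errors share a positive density with Lipschitz score. Unless this density is log-concave, the constant depends on the width of the zone, through an explicit formula with three regimes. One procedure based on signs and local ranks, of level $\alpha$ for every sample size, attains all these constants without knowing the density, the smoothness or the width.

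**1. Introduction.** Suppose that we observe

$$Y_i=l(X_i)+\varepsilon_i,\qquad X_i=i/n,\qquad i=1,\dots,n,$$

where $l:[0,1]\to\mathbb R$ is arbitrary and the errors are independent with symmetric Lebesgue densities, which may vary with $i$. We call such a choice of $l$ and the densities a *configuration*, and a set of consecutive indices a *window*. Rohde (2008) uses local signed rank statistics to find windows on each of which, with simultaneous confidence $1-\alpha$, the function $l$ is not identically zero. In applications one also wants to know in which direction it deviates.

A *directional procedure* $\mathcal D$ returns two families $\mathcal D^+,\mathcal D^-$ of windows. It errs if $l\le0$ at all design points of some member of $\mathcal D^+$, or $l\ge0$ at all design points of some member of $\mathcal D^-$. Let $\operatorname{err}(\mathcal D)$ be the supremum of the error probability over all configurations. The procedure has *level* $\alpha\in(0,1)$ if $\operatorname{err}(\mathcal D)\le\alpha$.

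Control of the familywise error does not in general imply directional control [Shaffer (1980)]. In Gaussian noise, sharp constants for sup-norm testing are due to Lepski and Tsybakov (2000) and Dümbgen and Spokoiny (2001), and the latter also treat one-sided hypotheses. For general homoscedastic errors with density $f$, Rohde (2008) gives a lower bound in terms of the Fisher information $I(f)$ and an upper bound in terms of $12(\int f^2)^2$. Further multiscale methods for non-Gaussian data are studied by Dümbgen (2002), Arias-Castro et al. (2018), Walther and Perry (2022) and Köhne and Mies (2025). One-sided validity of randomization tests is usually derived from monotonicity of the statistic, as in Caughey et al. (2023); see also Zinovev (2026) for sign-flipped means. Kernel-weighted signed rank statistics are not monotone in the observations, and we know of no sharp bound for directional statements in the present model.

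Section 2 shows that signs can nevertheless be read from these statistics. Section 3 contains the main result, the exact cost of a sign. The Fisher information has to be replaced by a quantity $I_\tau(f)$, where $\tau\in[0,1]$ measures how far the homoscedastic Hölder model extends around the deviation. At $\tau=0$ it equals the antitonic information $I^*(f)$, which Feng et al. (2024) introduced as the efficiency bound for convex $M$-estimation. It then increases with $\tau$, even if $f$ is known. Under global homoscedasticity it equals $I(f)$ if $I^*(f)\ge I(f)/2$, and $4I^*(f)\{1-I^*(f)/I(f)\}$ otherwise. Examples and extensions follow in Sections 4 and 5, and the proofs are in Section 6.

Throughout, $\beta\in(0,1]$ and $L>0$. A function belongs to $\mathcal H(\beta,L)$ on an interval if $|l(x)-l(y)|\le L|x-y|^\beta$ there. We put $\gamma_\beta(x)=(1-|x|^\beta)_+$, $\psi_\beta(x)=\gamma_\beta(2x-1)$ and $\rho_n=(\log n/n)^{\beta/(2\beta+1)}$.

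**2. Signs from the multiscale signed rank statistic.** We use kernels $\psi$ on $[0,1]$ satisfying

(K) $\psi$ is bounded, and $\psi(x)\ge c_0\min(x,1-x)$ for some $c_0>0$.

This includes $\psi_\beta$ and the rectangular and Epanechnikov kernels. For a window $J=\{j,\dots,j+m-1\}$ with $m\ge2$, let $\psi_i$ be proportional to $\psi((i-j)/(m-1))$ with $\sum_{i\in J}\psi_i^2=1$. Windows on which all weights vanish are ignored. Let $R_i$ be the rank of $|Y_i|$ within $J$, and define

$$Z_i=\operatorname{sign}(Y_i)\frac{R_i}m,\qquad S_J[b]=\sum_{i\in J}\psi_i\,b(Z_i),\qquad T_J=\frac{\sum_{i\in J}\psi_iZ_i}{(\sum_{i\in J}\psi_i^2Z_i^2)^{1/2}},$$

where $b$ is an odd function on $[-1,1]$.

Rohde's statistic is $\max_J\{|T_J|-c_J\}$ with $c_J=\{2\log(n/(m-1))\}^{1/2}$. Its critical value $\kappa_\alpha(R)$ is the smallest nonnegative number that it exceeds with probability at most $\alpha$ when the ranks are kept fixed and the signs are drawn at random. Define $\mathcal D_n$ by

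$$\mathcal D_n^\pm=\{J:\ \pm T_J>c_J+\kappa_\alpha(R)+(\log n)^{-1/4}\}.$$

Raising a positive observation past another one with a larger weight lowers the numerator of $T_J$. Moreover, $\kappa_\alpha(R)$ is not independent of the signs when $l\neq0$. A direct comparison with the case $l=0$ is therefore not available.

THEOREM 1. *Let* (K) *hold.*

(a) *Let $a$ be odd and nondecreasing, and let $l\le0$ on $J$. Then for all $\lambda,y>0$,*

$$\mathbb E\exp\Big(\lambda S_J[a]-\frac{\lambda^2}2\sum_{i\in J}\psi_i^2a(Z_i)^2\Big)\le1,\tag{1}$$

$$\mathbb P(T_J>y)\le2(1+y\log m)\exp(-y^2/2).\tag{2}$$

(b) $\limsup_{n\to\infty}\operatorname{err}(\mathcal D_n)\le\alpha$.

REMARK (*Finite samples*). Part (b) is purely asymptotic. For a guarantee at a given $n$, one can combine (2) with a weighted Bonferroni correction such as that of Walther and Perry (2022).

**3. Sharp constants and adaptivity.** The level always refers to all configurations. Power is studied where the errors have a common symmetric density $f$, with distribution function $F$, such that

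(E) $f$ is positive and differentiable, and its score $s=-f'/f$ is Lipschitz continuous.

Normal, logistic and Student densities satisfy (E), as do symmetric finite location mixtures of normals. Under (E),

$$f(y-\theta)=f(y)\exp\{\theta s(y)+O(\theta^2)\}\tag{3}$$

uniformly in $y,\theta\in\mathbb R$. Integrating (3) shows that $s$ is sub-Gaussian under $F$. In particular $I(f)=\int s^2dF<\infty$.

Let $s^*$ be the projection of $s$ onto the cone of nondecreasing functions in $L_2(F)$. It is odd by symmetry. Put

$$I^*(f)=\int(s^*)^2dF,\qquad e=I^*(f)/I(f).$$

Then $0<e\le1$, with $e=1$ if and only if $f$ is log-concave [Feng et al. (2024), Theorem 2].

A Hölder bump of height of order $\rho_n$ has minimal width of order $\rho_n^{1/\beta}$. We ask for localization within the slightly larger distance $r_n=\rho_n^{1/\beta}\log n$. Say that $\mathcal D$ *resolves* $x$ if $\mathcal D^{\operatorname{sign}l(x)}$ contains a window whose design points lie in $[x-r_n,x+r_n]$. For $\tau\in[0,1]$, the *zone* of $x$ is

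$$[x-r_n^{1-\tau},\,x+r_n^{1-\tau}]\cap[0,1].$$

Fix a nondegenerate compact interval $J_0\subset(0,1)$. For $c>0$, let $\pi_n(\mathcal D,c)$ be the infimum of the probability that $\mathcal D$ resolves $x$, taken over $x\in J_0$ and all configurations such that

- $|l(x)|\ge c\rho_n$, and
- on the zone of $x$, $l$ belongs to $\mathcal H(\beta,L)$ and the errors have density $f$.

For $\tau=0$ nothing is assumed beyond the localization distance. The case $\tau=1$ is the globally homoscedastic model in which Rohde studies power. Note that $\pi_n$ concerns each deviation individually, not all of them simultaneously.

Define

$$d(I)=\Big(\frac{2L^{1/\beta}}{(2\beta+1)\,I\,\|\gamma_\beta\|_2^2}\Big)^{\beta/(2\beta+1)},$$

so that Rohde's lower and upper constants are $d(I(f))$ and $d(12(\int f^2)^2)$. Finally, let

$$\frac{I_\tau(f)}{I(f)}=\begin{cases}\dfrac e{1-\tau},&\tau\le\dfrac{1-e}{2-e},\\[3mm]\dfrac{4\tau e(1-e)}{(1-e+\tau e)^2},&\dfrac{1-e}{2-e}<\tau<\dfrac{1-e}e,\\[3mm]1,&\tau\ge\dfrac{1-e}e.\end{cases}\tag{4}$$

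THEOREM 2. *Let $f$ satisfy* (E), *and let $\beta\in(0,1]$, $L>0$ and $\tau\in[0,1]$. If $0<c<d(I_\tau(f))$, then every sequence of level $\alpha$ directional procedures $\mathcal D_n'$, which may depend on $(f,\beta,L,\tau)$, satisfies*

$$\limsup_{n\to\infty}\pi_n(\mathcal D_n',c)\le\alpha.$$

THEOREM 3. *There are directional procedures $\mathcal D_n^*$, depending only on $\alpha$, the signs and the local ranks, such that $\operatorname{err}(\mathcal D_n^*)\le\alpha$ for every $n$ and*

$$\lim_{n\to\infty}\pi_n(\mathcal D_n^*,c)=1$$

*for every $f$ satisfying* (E), *all $\beta\in(0,1]$, $L>0$, $\tau\in[0,1]$ and every $c>d(I_\tau(f))$.*

CONSTRUCTION. A nonmonotone score can have positive drift on a window where $l\le0$, so it cannot certify a sign by itself. We pair it with a control score that has no first order drift under homoscedastic shifts, chosen so that a linear combination of the two is monotone. A false drift of the first score then forces a drift of the second. This drift may be too small to see in one window. But a false report becomes likely only when there are many such windows, and then one of them is likely to expose it. The use of a control statistic is related to the knockoffs of Barber and Candès (2015).

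A *grid* consists of all windows $\{o+jm+1,\dots,o+(j+1)m\}\subset\{1,\dots,n\}$, $j\ge0$. Here $m=i_12^p$ and $o=i_02^p$, with integers $p\ge0$ and $0\le i_0<i_1\le\log n$. There are $O(\log^3n)$ nonempty grids.

A *rule* consists of rational numbers $\sigma\in[0,1)$, $k>0$, $t>1$, $\eta\in(0,1/10]$ and polynomials $\psi,b_1,b_2$ with rational coefficients. We require that $\psi>0$ on $[0,1]$, that $b_1,b_2$ are odd, that $a=b_1-kb_2$ has positive derivative on $[-1,1]$, and that for all $w\ge0$,

$$\frac{(t-kw)_+^2+(w-\eta)_+^2}{1+\eta}\ \ge\ 1-\sigma+\eta+\frac{(\sqrt\sigma+3\eta-w)_+^2}{1-\eta}.\tag{5}$$

The rule is applied separately to each grid with $n^\eta\le m\le n^{1-\eta}$. Put $N=n/m$, $z=\sqrt{2\log N}$ and $K=2+3k+2a(1)$. For each window compute

$$V=\frac{S_J[b_1]}z,\quad W=\frac{S_J[b_2]}z,\quad U=V-kW,\quad\widehat\Sigma=\Big(\sum_{i\in J}\psi_i^2b_p(Z_i)b_q(Z_i)\Big)_{p,q=1,2}.$$

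With $\|\cdot\|_{\rm op}$ the operator norm, define the *candidate* and *alarm* events

$$A_J=\{V\ge t,\ |W|\le\eta,\ \|\widehat\Sigma-\mathrm{Id}\|_{\rm op}\le\eta\},\qquad B_J=\{|W|\ge\sqrt\sigma+3\eta,\ |U|\le K\}.$$

Divide the grid into blocks of $\lceil N^\sigma\rceil$ consecutive windows, the last one possibly shorter. Report $J$ as positive if $U>K$, or if $A_J$ occurs and no window in its block raises an alarm. Negative reports are obtained in the same way from $-Y$.

Enumerate the rules. Then $\mathcal D_n^*$ collects the reports of those rules with number $j\le n$ whose worst-case error at sample size $n$ is at most $\alpha2^{-j}$. This establishes attainability and is not meant as a recipe for moderate sample sizes.

RELATIVE ASYMPTOTIC EFFICIENCY. For statements without a direction, the sharp constant is $d(I(f))$ for every $\tau$; see Section 5.1. Thus (4) is the efficiency of signed relative to unsigned statements. For log-concave $f$ the sign is free. Otherwise the efficiency starts at $e$ and increases strictly up to $\tau=\min\{1,(1-e)/e\}$. If $e<1/2$, a loss remains even under global homoscedasticity.

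**4. Numerical examples.** For the Cauchy density, $e\approx0.878$ [Feng et al. (2024)]. The two transitions in (4) occur at $\tau\approx0.109$ and $\tau\approx0.139$.

Next consider a symmetric, equally weighted mixture of $M$ normals with unit variance, and let the spacing of their means tend to infinity. On the quantile scale, the score converges in $L_2$ to $M$ consecutive compressed copies of $\Phi^{-1}$. The monotone projection of this limit keeps the first and last half copies and vanishes between them. Hence $e\to1/M$.

The table lists $I_\tau(f)/I(f)$ together with the Wilcoxon efficiency $12(\int f^2)^2/I(f)$.

| Errors | Wilcoxon | $\tau=0$ | $\tau=1/4$ | $\tau=1/2$ | $\tau=1$ |
|---|---|---|---|---|---|
| Normal | 0.955 | 1 | 1 | 1 | 1 |
| Cauchy | 0.608 | 0.878 | 1 | 1 | 1 |
| Mixture, $M=2$ (limit) | 0.239 | 0.500 | 0.667 | 0.889 | 1 |
| Mixture, $M=4$ (limit) | 0.060 | 0.250 | 0.333 | 0.490 | 0.750 |

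**5. Extensions.**

5.1. *Statements without direction.* Suppose a report is false only if $l=0$ throughout the window. The proof of Theorem 2 with $\zeta=0$ and $u=0$ gives the lower bound $d(I(f))$. To attain it, report a grid window if $|U|>K$ or $|S_J[b_1]|>(1+\eta)z\,\widehat\Sigma_{11}^{1/2}$. Hoeffding's inequality, applied conditionally on the ranks, controls the error. Lemma 2 below gives the power when $b_1$ approximates the normalized score and $\psi$ approximates $\psi_\beta$.

5.2. *Unimodal errors.* Suppose the level is required only for unimodal symmetric errors, and $f$ is unimodal. Where $l\le0$, the signs are then conditionally independent given the absolute values, with nonpositive means. Since $b_1$ may be chosen nonnegative on $[0,1]$, the argument of Section 5.1 applies to signed reports, and the constant is again $d(I(f))$. The loss for Cauchy errors thus comes from requiring validity under symmetry alone.

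5.3. *Open points.* We have not treated $\beta>1$ or the behavior at $c=d(I_\tau(f))$. We also do not know whether the unmodified critical value $\kappa_\alpha(R)$ gives directional control for every finite $n$.

**6. Proofs.** An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$, uniformly over the windows, configurations and conditioning values considered. The letter $C$ denotes constants with the same uniformity.

Write $\xi_i=\operatorname{sign}(\varepsilon_i)$ and $y_i^\pm=l(X_i)\pm|\varepsilon_i|$. Given $(|\varepsilon_i|)_i$, the $\xi_i$ are independent Rademacher variables, and $Y_i=y_i^\pm$ according as $\xi_i=\pm1$. Almost surely the $|y_i^\pm|$ are nonzero and there are no ties between different indices. If $l(X_i)\le0$, then $y_i^-<0$ and $|y_i^+|\le|y_i^-|$.

PROOF OF THEOREM 1(a). We use a martingale along ordered absolute values, a device also employed by Howard and Pimentel (2021). Here the ranks themselves depend on the signs.

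Condition on $(|\varepsilon_i|)_i$ and relabel $J$ so that the $|y_i^+|$ increase. Then

$$R_i'=1+\sharp\{j<i:\ |Y_j|<|y_i^+|\}$$

depends only on $(\xi_j)_{j<i}$. For $j>i$ we have $|Y_j|\ge|y_j^+|>|y_i^+|$. Hence $R_i=R_i'$ if $\xi_i=1$, while $R_i\ge R_i'$ and $Y_i<0$ if $\xi_i=-1$. In both cases $a(Z_i)\le\xi_ia(R_i'/m)$. Since $\exp(x-x^2/2)\le\exp(x)/\cosh x=1+\tanh x$, the variable in (1) is at most

$$\prod_i\big\{1+\xi_i\tanh(\lambda\psi_ia(R_i'/m))\big\},$$

which has mean one.

For (2) we use the usual slicing argument for self-normalized sums; compare de la Peña, Klass and Lai (2004). The denominator of $T_J$ lies in $[1/m,1]$. Cover this range by at most $1+y\log m$ intervals $[v\exp(-1/y),v]$. On such an interval take $\lambda=y/v$, so that $\lambda$ times the denominator lies in $[y-1,y]$. If also $T_J>y$, the exponent in (1), with $a$ the identity, exceeds $(y^2-1)/2$. Markov's inequality gives (2). □

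The first lemma linearizes rank statistics on a window $J$ where $l\le0$. We continue to condition on $(|\varepsilon_i|)_i$. Let

$$\widehat H(y)=\operatorname{sign}(y)\,m^{-1}\sharp\{j\in J:|Y_j|\le|y|\},$$

and let $H$ be its conditional mean. Then $Z_i=\widehat H(Y_i)$. For an odd polynomial $b$, write $b(H(Y_i))=\mu_i[b]+\xi_id_i[b]$ with

$$\mu_i[b]=\tfrac12\{b(H(y_i^+))-b(H(|y_i^-|))\},\qquad d_i[b]=\tfrac12\{b(H(y_i^+))+b(H(|y_i^-|))\}.$$

For the identity we write $\mu_i$ and $d_i$, and note that $\mu_i\le0\le d_i$. Clearly $|\mu_i[b]|\le C|\mu_i|$. If $a$ is an odd polynomial with $a'>0$ on $[-1,1]$, then $\mu_i[a]\le-|\mu_i|/C$. Put $\Delta=\sum_i\psi_i|\mu_i|$ and $m_0=(\log n)^{50}$.

LEMMA 1. *Assume* (K), *$m\ge m_0$ and $l\le0$ on $J$, with $a,b$ as above.*

(a) *If $\Delta>\log^2n$, then $S_J[a]\le-C^{-1}\log^2n$ w.o.p.*

(b) *If $\Delta\le\log^2n$, then w.o.p.*

$$\Big|S_J[b]-\sum_i\psi_i(\mu_i[b]+\xi_id_i[b])\Big|\le C(\log n)^{-3/2},\qquad\sum_i\psi_i^2(\xi_ib(Z_i)-d_i[b])^2\le m^{-2/5}.$$

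PROOF. Hoeffding's inequality at the at most $2m$ points $|y_i^\pm|$ gives $\sup|\widehat H-H|\le m^{-1/2}\log n$ w.o.p. Also $|\sum\psi_i\xi_id_i[a]|\le\log n$ w.o.p. Since $\sum\psi_i\le\sqrt m$, we get $S_J[a]\le-\Delta/C+C\log n$, which proves (a).

By (K), all weights are at most $Cm^{-1/2}$, and all but $Cm^{3/4}$ of them are at least $m^{-3/4}/C$. In case (b) this gives $\sum|\mu_i|\le Cm^{3/4}\log^2n$.

Fix $y>0$. The only random terms of $m\widehat H(y)$ are those with $|y_i^+|\le y<|y_i^-|$. Let $D$ be their number. The one with the $j$th smallest $|y_i^-|$ satisfies

$$2|\mu_i|\ge H(|y_i^-|)-H(y)\ge j/(2m).$$

Therefore $D^2\le8m\sum|\mu_i|$, and $D\le m^{0.9}$ for large $n$. Hoeffding's inequality now yields

$$\mathbb P(\sup|\widehat H-H|>m^{-0.53})\le4m\exp(-2m^{0.04})\le4n\exp(-2\log^2n).$$

Outside this event, the first expression in (b) is at most $Cm^{-0.03}$. The second is at most $C\sum\psi_i^2\mu_i^2+Cm^{-1}\le Cm^{-1/2}\Delta+Cm^{-1}$. Both claims follow from $m\ge m_0$. □

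PROOF OF THEOREM 1(b). There are at most $nm_0$ windows with $m<m_0$. By (2), their total contribution to the error is at most

$$Cm_0^2\log^2n\,\exp\big\{-(\log n)^{-1/4}\sqrt{2\log(n/m_0)}\big\}\to0.$$

For longer windows, condition on $(|\varepsilon_i|)_i$. Apply Lemma 1 with $a=b$ the identity, to $Y$ where $l\le0$ and to $-Y$ where $l\ge0$. Windows with $\Delta>\log^2n$ cause no error w.o.p. Let $\mathcal J$ be the set of the remaining long windows on which $l\le0$ or $l\ge0$.

For $J\in\mathcal J$, let $\nu_J$ and $\widehat\nu_J$ be the unit vectors proportional to $(\psi_id_i)_{i\in J}$ and $(\psi_i|Z_i|)_{i\in J}$. By (K) and the distinctness of the ranks, $\sum\psi_i^2Z_i^2\ge1/C$. Moreover, $|\langle\nu_J,\xi\rangle|\le\log n$ w.o.p. Lemma 1(b) thus shows that w.o.p., for all $J\in\mathcal J$,

$$\|\widehat\nu_J-\nu_J\|\le C(\log n)^{-10},\qquad\pm T_J\le|\langle\nu_J,\xi\rangle|+1/\log n,\tag{6}$$

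where $\pm$ is any sign whose report on $J$ would be false.

Let $\kappa'$ be the $(1-\alpha-1/n)$-quantile of

$$M(\xi)=\max_{J\in\mathcal J}\{|\langle\nu_J,\xi\rangle|-c_J\}.$$

It is nonrandom under our conditioning. The value $\kappa_\alpha(R)$ is computed from fresh signs $\xi'$ and a maximum that includes the terms $|\langle\widehat\nu_J,\xi'\rangle|-c_J$, $J\in\mathcal J$. On the event (6), these terms differ from those of $M(\xi')$ by at most $1/\log n$, except with $\xi'$-probability at most $1/n$. Hence $\kappa_\alpha(R)\ge\kappa'-1/\log n$. On (6), a false report in $\mathcal J$ therefore implies $M(\xi)>\kappa'$ for large $n$, which has probability at most $\alpha+1/n$. □

Theorems 2 and 3 lead to the same elementary optimization problem. For $w,k\ge0$ let

$$\omega_\tau(w)=1-\tau+(\sqrt\tau-w)_+^2-w^2,\qquad t_\tau(k)=\max\big\{kw+\sqrt{\omega_\tau(w)}:\ w\ge0,\ \omega_\tau(w)\ge0\big\}.$$

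The function $\omega_\tau$ is concave and strictly decreasing, with derivative $-2\max(\sqrt\tau,w)$. If $k^2\le\tau$, the maximum is at $w=0$ and $t_\tau(k)=1$. Otherwise the maximizer solves $k\sqrt{\omega_\tau(w)}=\max(\sqrt\tau,w)$, which gives

$$t_\tau(k)=\begin{cases}\sqrt{(1-\tau)(1+k^2)},&\tau\le k^2/(1+2k^2),\\ (k^2+\tau)/(2k\sqrt\tau),&k^2/(1+2k^2)<\tau<k^2.\end{cases}$$

Thus $t_\tau(k)$ is jointly continuous, and (4) says that $I_\tau(f)=I(f)/t_\tau(k_f)^2$ with $k_f=\sqrt{(1-e)/e}$.

Given $c>0$, define $\Gamma$ by $c=d(1/\Gamma)$. Put $t_0=\sqrt{\Gamma I(f)}$ and $h_n=(c\rho_n/L)^{1/\beta}$. Then

$$c^2\rho_n^2\,nh_n\|\gamma_\beta\|_2^2=\frac{2\Gamma\log n}{2\beta+1},\tag{7}$$

and $c-d(I_\tau(f))$ has the same sign as $t_0-t_\tau(k_f)$.

PROOF OF THEOREM 2. We hide a few stretches with $l\le0$ among genuine bumps of two heights. The likelihood calculations resemble those for sparse mixtures [Donoho and Jin (2004)]. In this proof $\|\cdot\|$ is the norm of $L_2(F)$.

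*Step* 1. We find $u\in[0,1]$ and a bounded odd function $\zeta$ with

$$\int_y^\infty\zeta\,dF\le0\quad\text{for all }y,\tag{8}$$

such that $A=\sqrt\Gamma\|s-\zeta\|$ and $B=\sqrt\Gamma\|\zeta-us\|$ satisfy

$$A^2<1-\tau+(\sqrt\tau-B)_+^2.\tag{9}$$

If $e=1$, then $t_0<1$, and we take $\zeta=0$ and $u=0$. Otherwise $s^\circ=s-s^*$ is nonzero and orthogonal to $s^*$. It satisfies (8), because it lies in the polar of the monotone cone. In suitable orthonormal coordinates of the plane spanned by $s$ and $s^\circ$, we have $\sqrt\Gamma s=(t_0,0)$, and the ray through $s^\circ$ is $\{(k_fw,w):w\ge0\}$.

Let $w$ be the smaller of $t_0/k_f$ and the maximizer defining $t_\tau(k_f)$. Since $t_0<t_\tau(k_f)$ and $\omega_\tau$ is strictly decreasing, $(t_0-k_fw)^2<\omega_\tau(w)$. This is (9) for $\sqrt\Gamma\zeta=(k_fw,w)$ and $u=k_fw/t_0$.

To make $\zeta$ bounded, replace it by its conditional expectation given a sufficiently fine finite symmetric partition into intervals. This preserves (9). It also preserves (8), because the tail integral is replaced by its linear interpolation in $F(y)$.

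*Step* 2. Choose $N\asymp1/r_n$ equally spaced design points $x_j\in J_0$, at least $3r_n$ apart. *Cell* $j$ consists of the indices with $|X_i-x_j|\le r_n$. On it put $\theta_i=c\rho_n\gamma_\beta((X_i-x_j)/h_n)$. By (7), the sum over one cell satisfies $\sum\theta_i^2\sim2\Gamma\log N$. Consider the following densities for the observations in a cell:

$$p=\prod_if(y_i-\theta_i),\quad p'=\prod_if(y_i-u\theta_i),\quad q=\prod_if(y_i)\{1+\theta_i\zeta(y_i)\},\quad\bar p=\frac{p+p'}2.$$

Outside the cells we always take $l=0$ and error density $f$. Any assignment of $p$ or $p'$ to the cells corresponds to a function in $\mathcal H(\beta,L)$, namely a maximum of bumps in that class.

By (3), each factor of $p$, $p'$ and $q$ has the form $f\exp\{\theta\phi+O(\theta^2)\}$, with $\phi=s$, $us$ and $\zeta$, respectively. Let $f_1,f_2$ be two such factors, let $\Lambda=\log(f_1/f_2)$, and fix $\lambda>0$. Since $s$ is sub-Gaussian, Taylor expansion gives

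$$\int f_1^{1+\lambda}f_2^{-\lambda}-1=\int f_2\big\{\exp((1+\lambda)\Lambda)-1-(1+\lambda)(\exp\Lambda-1)\big\}=\frac{\lambda(1+\lambda)}2\theta^2\|\phi_1-\phi_2\|^2+O(\theta^3).$$

Consequently,

$$\mathbb E_p(p/q)^\lambda=N^{\lambda(1+\lambda)A^2+o(1)},\qquad\mathbb E_q(q/p')^\lambda=N^{\lambda(1+\lambda)B^2+o(1)}.\tag{10}$$

By (9), we may choose $g$ with $\tau-(\sqrt\tau-B)_+^2<g<1-A^2$. Put $\epsilon=N^{-g}$ and $\delta=(1-A^2-g)/3$. We claim that

$$\mathbb P_p(\epsilon q/\bar p\ge N^{\delta-1})\to1,\qquad\iota:=\int(\epsilon q-\bar p)_+=o(N^{-\tau}).\tag{11}$$

For the first claim, (10) with small $\lambda$ gives $\mathbb P_p(p/q>N^{A^2+\delta})\to0$, while $\mathbb P_p(p'/p>N^\delta)\le N^{-\delta}$.

The second claim is immediate if $g>\tau$. Otherwise $B<\sqrt\tau$ and $g>2B\sqrt\tau-B^2$. By (10),

$$N^\tau\iota\le N^\tau\epsilon\,\mathbb P_q(2\epsilon q>p')\le N^{\tau-(1+\lambda)g+\lambda(1+\lambda)B^2+o(1)}.$$

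For $1+\lambda=\sqrt\tau/B$, the exponent tends to $(\sqrt\tau/B)(2B\sqrt\tau-B^2-g)<0$. If $B=0$, any large $\lambda$ will do.

*Step* 3. Independently for each cell, declare it *null* with probability $\epsilon$ and draw its observations from $q$. Otherwise draw them from the density proportional to $(\bar p-\epsilon q)_+$. The latter function has integral $1-\epsilon+\iota$, so the resulting cell density $\tilde p$ is at most $\max(\epsilon q,\bar p)$. Hence $\tilde p$ is within total variation distance $\iota$ of $\bar p$. Given the data, the labels are independent, and cell $j$ is null with probability $\varpi_j\ge\min(1,\epsilon q/\bar p)$.

The level constraint applies to this experiment. Indeed, by (8) the $i$th marginal of $q$ has a quantile function $Q_i\le F^{-1}$. Thus $Q_i(v)+Q_i(1-v)\le0$, and the marginal is a mixture of symmetric two-point laws with nonpositive centers. The law of a cell that is not null is a mixture of point masses. Adding independent centered normal noise turns the experiment into a mixture of configurations with $l\le0$ on the null cells. As the added variance tends to zero with $n$ fixed, the joint law of labels and data converges in total variation, since the data have a density given the labels.

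Call a cell *hit* if it contains a window reported as positive. We have shown that

$$\mathbb E\Big[1-\prod_{j\text{ hit}}(1-\varpi_j)\Big]\le\alpha.\tag{12}$$

*Step* 4. Suppose $\pi_n(\mathcal D_n',c)\ge\alpha'>\alpha$ along a subsequence. The zone of $x_j$ meets $O(N^\tau)$ cells. Give cell $j$ the density $p$, the other cells meeting its zone the density $\bar p$, and all remaining cells the density $\tilde p$. Smoothing the remaining cells as in step 3, we see that cell $j$ is hit with probability at least $\alpha'$. By (11), this probability is still at least $\alpha'-o(1)$, uniformly in $j$, when all cells other than $j$ have density $\tilde p$.

Return to the experiment of step 3. Given the data, mark each cell independently with probability $p/(2\bar p)$. Let $M$ be the number of marked cells, so that $M/N\to1/2$ in probability. Let $M'$ count the marked cells that are hit and satisfy $\varpi_j\ge N^{\delta-1}$. The law of a marked cell is within $O(\iota)$ of $p$ in total variation. By (11), it follows that $\mathbb EM'/N\ge\alpha'/2-o(1)$. Since $M'\le M$,

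$$\mathbb P(M'\ge N^{1-\delta/2})\ge\alpha'-o(1).$$

On this event the product in (12) is at most $\exp(-N^{\delta/2})$. This contradicts $\alpha'>\alpha$. □

The second lemma concerns windows inside the zone. Let $G$ be the distribution function of $|\varepsilon|$ under $f$, and let $s_0=s\circ G^{-1}$. From now on, norms and inner products of functions refer to $L_2[0,1]$. In particular $\|s_0\|^2=I(f)$. We again write $N=n/m$ and $z=\sqrt{2\log N}$.

LEMMA 2. *Assume* (E). *Let $\psi$ be a positive polynomial, let $m\asymp n\rho_n^{1/\beta}$, and let the errors in $J$ have density $f$. Fix $K'>0$.*

(a) *Let $|l|\le2K'\rho_n$ on $J$, and let $b,\tilde b$ be nonzero odd polynomials. Then $\sum\psi_i^2b(Z_i)\tilde b(Z_i)=\langle b,\tilde b\rangle+o(1)$ w.o.p., and for fixed $y>0$,*

$$\mathbb P\Big(\Big|S_J[b]-\langle b,s_0\rangle\sum_i\psi_il(X_i)\Big|>yz\Big)\le N^{-y^2/\|b\|^2+o(1)}.$$

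(b) *Let $l\ge K'\rho_n$ on $J$, and let $a$ be an odd polynomial with $a'>0$ on $[-1,1]$. Then for large $n$,*

$$\mathbb P\big(S_J[a]\le(K'/C-C)z\big)\le N^{-2}.$$

*Here $C$ does not depend on $K'$, and depends on $a$ only through positive upper and lower bounds for $a'$.*

PROOF. Note that $\sqrt m\rho_n\asymp z$, and that $f$ is bounded since $f'$ is integrable.

(a) By the Dvoretzky–Kiefer–Wolfowitz inequality and sub-Gaussianity, w.o.p.

$$\max_i\big||Z_i|-G(|\varepsilon_i|)\big|\le C\rho_n+m^{-1/2}\log n,\qquad\max_i|s(\varepsilon_i)|\le\log n.$$

The first assertion follows by Hoeffding's inequality. Given $(|Y_i|)_i$, the signs of the $Y_i$ are independent with means

$$\tanh\Big(\frac12\int_{|Y_i|-l(X_i)}^{|Y_i|+l(X_i)}s(y)\,dy\Big).$$

W.o.p. these means equal $l(X_i)s(|\varepsilon_i|)+O(\rho_n^2)$. The conditional mean of $S_J[b]$ is therefore w.o.p.

$$\sum_i\psi_il(X_i)\,b(G(|\varepsilon_i|))\,s(|\varepsilon_i|)+o(1)=\langle b,s_0\rangle\sum_i\psi_il(X_i)+o(1).$$

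The last step uses that the summands are independent and sub-Gaussian, with $\sum\psi_i^2l(X_i)^2=O(\rho_n^2)$. Now apply Hoeffding's inequality conditionally on $(|Y_i|)_i$, with variance bound $\sum\psi_i^2b(Z_i)^2=\|b\|^2+o(1)$.

(b) Given the other observations, $Z_i$ and $a(Z_i)-(\min a')Z_i$ are odd nondecreasing functions of $Y_i$. Since $l(X_i)\ge0$, both have nonnegative mean. Using $\psi_i\ge m^{-1/2}/C$ and the identity $m\sum Z_i=\sum_{i\le j}\operatorname{sign}(Y_i+Y_j)$, we obtain

$$\mathbb ES_J[a]\ge C^{-1}\sqrt m\;(f*f)\big([-2K'\rho_n,2K'\rho_n]\big)\ge K'z/C$$

for large $n$, where $(f*f)(\cdot)$ is the law of the sum of two errors. Changing one observation changes every other rank by at most one, and hence changes $S_J[a]$ by at most $Cm^{-1/2}$. The bounded differences inequality completes the proof. □

PROOF OF THEOREM 3. The bound $\operatorname{err}(\mathcal D_n^*)\le\alpha$ holds by construction. Steps 1 and 2 show that the worst-case error of each fixed rule tends to zero, so that the rule is used for all large $n$. Steps 3 and 4 exhibit a rule with the required power.

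*Step* 1. Fix a rule and one of its grids. We claim that for large $n$ and every window with $l\le0$,

$$\mathbb P(A_J)\le N^{-(1-\sigma+\eta/2)}\,\mathbb P(B_J)+N^{-2}.\tag{13}$$

It suffices to prove this conditionally on $(|\varepsilon_i|)_i$, and we may assume $\mathbb P(A_J)>N^{-2}$. Since $U\ge-k$ on $A_J$, Lemma 1(a) forces $\Delta\le\log^2n$. By Lemma 1(b), w.o.p.

$$(V,W)=(v,w)+z^{-1}\sum_i\psi_i\xi_i\,(d_i[b_1],d_i[b_2])+o(1),$$

where $(v,w)$ is nonrandom and

$$v-kw=z^{-1}\sum_i\psi_i\mu_i[a]\le0.$$

Let $\Sigma$ be the covariance matrix of $\sum\psi_i\xi_i(d_i[b_1],d_i[b_2])$. Lemma 1(b) also gives $\widehat\Sigma=\Sigma+o(1)$ w.o.p. This event intersects $A_J$, so $\|\Sigma-\mathrm{Id}\|_{\rm op}\le\eta+o(1)$.

Let $D$ be the distance from $(v,w)$ to the convex set $[t,\infty)\times[-\eta,\eta]$. Hoeffding's inequality in the direction of the nearest point shows first that $D\le2$, and then that

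$$\mathbb P(A_J)\le N^{-D^2/(1+\eta)+o(1)},\qquad D^2\ge(t-k|w|)_+^2+(|w|-\eta)_+^2.\tag{14}$$

From $D\le2$ we get $|w|\le3$ and $v\ge-1$, so that $-1-3k\le v-kw\le0$. Since $|d_i[a]|\le a(1)$, the choice of $K$ gives $\mathbb P(|U|>K)\le3N^{-4}$.

We now use Kolmogorov's lower exponential bound [Stout (1974), Theorem 5.2.2]. It states that a sum of independent centered variables, each bounded by $\epsilon_n$ and with total variance one, exceeds $y_n$ with probability at least $\exp\{-(1+o(1))y_n^2/2\}$, provided $y_n\to\infty$ and $\epsilon_ny_n\to0$. Here $\epsilon_n=O(m^{-1/2})$ and $y_n=O(z)$. Thresholds of order $o(z)$ are covered by monotonicity. We obtain

$$\mathbb P(|W|\ge\sqrt\sigma+3\eta)\ge N^{-(\sqrt\sigma+3\eta-|w|)_+^2/(1-\eta)-o(1)}.$$

The right-hand side exceeds $N^{-2}$, since $\eta\le1/10$. The same lower bound therefore holds for $\mathbb P(B_J)$. Together with (14) and (5), this proves (13).

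*Step* 2. The windows of a grid are disjoint and the ranks are local, so events belonging to different windows are independent. Consider one block. By (13), the probability that it contains a candidate with $l\le0$ and no alarm is at most

$$\sum_{J:\,l\le0}\mathbb P(A_J)\prod_{J'\ne J}\{1-\mathbb P(B_{J'})\}\le N^{-(1-\sigma+\eta/2)}\,\mathbb P(\text{exactly one alarm})+\lceil N^\sigma\rceil N^{-2}.$$

There are at most $2N^{1-\sigma}$ blocks. By (1), a window with $l\le0$ has $U>K$ with probability at most $N^{-4}$. The same bounds apply to negative reports. Each grid thus contributes $O(N^{-\eta/2})$, and the worst-case error of the rule is $O(n^{-\eta^2/2}\log^3n)$.

*Step* 3. Let $c>d(I_\tau(f))$, that is, $t_0>t_\tau(k_f)$. By continuity there are rationals $\sigma\in[0,\tau]$ with $\sigma<1$, $k>k_f$ and $t$ such that $t_\sigma(k)<t<t_0$. For $\eta=0$, inequality (5) reads $(t-kw)_+^2\ge\omega_\sigma(w)$, and it is strict for every $w\ge0$. For $w\ge3$, (5) holds for all $\eta\le1/10$. By compactness, it holds for all $w$ once $\eta$ is small. Fix such a rational $\eta<\min(1,2\beta)/(2\beta+1)$. Choose a positive rational polynomial $\psi$ with

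$$t_1:=t_0\frac{\langle\psi,\psi_\beta\rangle}{\|\psi\|\,\|\psi_\beta\|}>t.$$

Odd polynomials with positive derivative form a convex set that is dense among the nonnegative nondecreasing functions in $L_2[0,1]$. Let $\bar s=s_0/\|s_0\|$. On this set, $\langle a,\bar s\rangle/\|a\|$ has supremum $\sqrt e$. Its infimum is at most zero, as one sees by approximating indicators of $[1-\epsilon,1]$ with $\epsilon\to0$. Since $1/(1+k^2)<e$, the set contains an $a$ with

$$\langle a,\bar s\rangle=1,\qquad\|a\|^2=1+k^2.$$

The functions $\bar s$ and $(\bar s-a)/k$ are then orthonormal. Take an odd polynomial $b_1$ close to $\bar s$ with $\langle b_1,\bar s\rangle=1$, and put $b_2=(b_1-a)/k$. Then $\langle b_2,\bar s\rangle=0$, and we may assume that the Gram matrix of $b_1,b_2$ is within $\eta/4$ of the identity.

Consider windows in the zone with $m\sim2nh_n$. On such a window $l$ oscillates by at most $3c\rho_n$. Choose $K'\ge3c$ so large that $K'/C-C>K$ in Lemma 2(b), uniformly over a neighborhood of the coefficients of $b_1,b_2$. If $|l|\le2K'\rho_n$ on the window, then $z^{-1}|\sum\psi_il(X_i)|\le C'$ for a constant $C'$.

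Only now do we perturb $b_1,b_2$ to rational coefficients. We keep the perturbation so small that $a'>0$, the Gram matrix is within $\eta/2$ of the identity, and

$$t_1\langle b_1,\bar s\rangle>t,\qquad C'|\langle b_2,s_0\rangle|\le\eta/2.\tag{15}$$

This defines a rule that depends neither on $x$ nor on the configuration.

*Step* 4. By symmetry let $l(x)\ge c\rho_n$. Choose $p$ such that $2nh_n2^{-p}$ lies between $\frac14\log n$ and $\frac12\log n$, and round $n(x\pm h_n)$ to multiples of $2^p$. This yields a window $J_x$ with endpoints $x\pm h_n(1+o(1))$, in a grid used by the rule. It lies within distance $r_n$ of $x$. Its block has length $O(h_n^{1-\sigma})=o(r_n^{1-\tau})$ and so lies in the zone.

Let $J$ be any window of this block. If $\max_J|l|>2K'\rho_n$, then $l$ has constant sign on $J$ and $|l|\ge K'\rho_n$ there. By Lemma 2(b), $|U|>K$ except with probability $N^{-2}$, so $\mathbb P(B_J)\le N^{-2}$. Otherwise Lemma 2(a) and (15) give

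$$\mathbb P(B_J)\le N^{-(\sqrt\sigma+2\eta)^2/(1+\eta)}=o(N^{-\sigma}).$$

Hence the block raises no alarm with probability tending to one.

It remains to consider $J_x$ itself. If $\max_{J_x}|l|>2K'\rho_n$, then $l\ge K'\rho_n$ on $J_x$, and $U>K$ with probability tending to one. Otherwise we use

$$l(X_i)\ge c\rho_n\big(1-|(X_i-x)/h_n|^\beta\big).$$

Together with (7) and $\log N\sim\log n/(2\beta+1)$, this gives

$$\sqrt{I(f)}\;z^{-1}\sum_i\psi_il(X_i)\ge t_1-o(1).$$

By Lemma 2(a) and (15), $A_{J_x}$ occurs with probability tending to one. In both cases $J_x$ is reported as positive. All bounds are uniform in $x$ and the configuration, so $\pi_n(\mathcal D_n^*,c)\to1$. □
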